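\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\done}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Tight Uniform-PAC Bounds for Convex Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that minimises a convex function from noisy evaluations must
make some poor queries along the way. We determine how many, up to
logarithmic factors. For every bounded convex function on every convex
body in $\R^d$, the number of queries that are more than $\epsilon$ from
optimal can be held to $\widetilde O(d^3/\epsilon^2)$, over an infinite
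run and for all $\epsilon$ at once. We prove a matching lower bound,
which holds already for quadratics on the ball. The same arguments show
that the optimal mean-square rate of convergence of the queries is
$E[(f(X_t)-f^*)^2]=\widetilde\Theta(d^3/t)$. The best lower bound implied
by earlier work has $d^{8/3}$ in place of $d^3$, and we know of no earlier
uniform-PAC upper bound polynomial in $d$.
\end{abstract}

\section{Introduction}

Many systems have to be tuned while they are in service. A clinic adjusts
a combination of doses on its patients, and a factory adjusts its settings
on goods that it must sell. Each trial of a setting $X_t$ returns a noisy
value of the loss $f(X_t)$, and someone bears the gap
$\Delta_t=f(X_t)-\min f$. When $f$ is convex this is the stochastic convex
bandit problem.

The usual measure of performance is the regret $\sum_{t\le T}\Delta_t$.
Its dependence on the horizon was shown to be $\sqrt T$ by
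\citet{agarwal}, and the main question since has been its dependence on
the dimension $d$. \citet{lg} and \citet{fokkema} obtained
$\widetilde O(d^{3/2}\sqrt T)$, and \citet{rh} proved a lower bound of
order $d^{4/3}\sqrt T$. Upper bounds with exponents between these two
have recently been reported; see the account in \citet{hidden}.

Regret does not distinguish many slight errors from a few severe ones,
and it allows severe errors to recur forever. The uniform-PAC criterion of
\citet{dann} controls both. It asks for a bound on
\[
 N(\epsilon)=\#\{t\ge1:\Delta_t>\epsilon\}
\]
that holds with high probability for every $\epsilon$ simultaneously. A
bound $N(\epsilon)\le A/\epsilon^2$ implies that the gaps tend to zero and
that the regret is $\widetilde O(\sqrt{AT})$. For linear bandits
\citep{he}, and for classes of bounded eluder dimension \citep{wu}, such
bounds are known, and they reproduce the standard regret bounds. Convex
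functions have eluder dimension exponential in $d$, so those results give
nothing polynomial here. In the other direction, the regret bound of
\citet{rh} shows that $A$ is at least of order $d^{8/3}$, up to
logarithms. We show that the answer is $d^3$.

To see where the difficulty lies, imagine a treatment made of $m$ drugs
and $m$ agents that offset their side effects. The two sets of doses must
be balanced according to an unknown linear rule. Imbalance is harmful,
while among balanced treatments the outcome varies only slightly. To
detect this slight variation one must try very different combinations,
and to try them safely one must know all $m^2$ coefficients of the rule.
A learner charged by regret can buy this knowledge cheaply with badly
unbalanced trials, since the information in a trial grows as the square
of the harm it does. A learner held to $N(\epsilon)\le A/\epsilon^2$ is in
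effect charged the square of the harm, and gets no such discount.

\section{Proof Sketch}

Both bounds concern the squared regret $Q_T=\sum_{t\le T}\Delta_t^2$.

For the lower bound we hide an $m\times m$ matrix $W$ in a quadratic loss
and follow the Fisher information of its posterior. The information in a
query is proportional to its gap. By the Cram\'er--Rao inequality, the
uncertainty in the queried direction is also bounded by a multiple of the
gap. Hence the log-determinant of the information grows by at most
$4\Delta_t^2/m^2$ per query, on average. To locate the minimum the queries
must spread out in most directions, and they can afford to do so only once
this log-determinant is of order $m\log T$. Thus $Q_T$ is at least of
order $m^3\log T$.

For the upper bound, the obstacle is that a convex function may be flat
over most of a sampling region and very steep in a small part of it, so
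that the mean gap does not control the mean squared gap. We therefore
measure how far one can travel along a ray before $f$ crosses a given
level. Finding this distance to relative accuracy $\zeta$ adds only
$\widetilde O(\zeta^{-2})$ to the squared regret, however steep $f$ is.
The reciprocal distance is a convex function with light tails under
Gaussian sampling, and choosing $\zeta$ at random gives a nearly unbiased
estimate of it at polylogarithmic cost. A Newton method driven by these
estimates reduces the uncertainty in $\min f$ by a constant factor in
$\widetilde O(d^3)$ steps.

\section{Detailed Derivation}

Let $K\subset\R^d$ be a known compact convex set with non-empty interior,
and let $f:K\to[0,1]$ be an unknown continuous convex function with
minimum $f^*$. In round $t$ a possibly randomised learner chooses
$X_t\in K$ and observes $f(X_t)+\xi_t$. The $\xi_t$ are i.i.d.\ with
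$E e^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all real $\lambda$.

We write $\B$ for the Euclidean unit ball, $|\cdot|$ for the Euclidean
norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms.
The letters $C,c$ denote positive absolute constants that may change from
line to line, and $Z$ is a standard Gaussian vector. We use the standard
facts that a $1$-Lipschitz $h$ has $\var h(Z)\le1$ and
$\Pr(h(Z)-Eh(Z)>r)\le e^{-r^2/2}$ \citep{blm}, and that an $m\times m$
matrix of independent $\mathcal N(0,1/m)$ entries has expected operator
norm at most $2$ \citep{vershynin}.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $m=\lfloor d/2\rfloor$ and $K=\B$, and let the noise be
standard Gaussian. For every learner, horizon $T$ and $\beta\in(0,1]$,
there is a $\beta$-Lipschitz convex quadratic $f:\B\to[0,\beta]$ with
\begin{equation}
 E[Q_T]\ \ge\ \frac{m^3}{18}\,\log\frac{\beta^2T}{Cm^5}.
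\end{equation}
\end{theorem}

\textbf{Proof:}
We may assume $\beta^2T\ge m$, as the claim is otherwise trivial. Write a
query as $(x,y)\in\R^m\times\R^m$, ignoring the last coordinate if $d$ is
odd. For $\|W\|\le4$ and $|\theta|\le1/5$ put
\[
 f(x,y)=\alpha|y-Wx|^2+\gamma\bigl(|x|^2-2\theta\cdot x+\tfrac1{25}\bigr),
 \qquad
 \alpha=\frac{\beta}{100},\quad
 \gamma=\frac{\beta}{10}\Bigl(\frac{m}{\beta^2T}\Bigr)^{1/4}.
\]
On $\B$ this is convex and $\beta$-Lipschitz, with values in $[0,\beta]$.
Its minimiser $(\theta,W\theta)$ lies in $\B$. So, with $r_t=y_t-Wx_t$,
\begin{equation}\label{eq:gap}
 \Delta_t=\alpha|r_t|^2+\gamma|x_t-\theta|^2 .
\end{equation}

\emph{The prior.}
Give $W$ the density $\pi(W)\propto\chi(W)^2e^{-m\|W\|_F^2/2}$, where
$\chi(W)=\min\{1,(4-\|W\|)_+\}$. The function $\chi$ is $1$-Lipschitz in
the Frobenius norm. Let $E_0$ denote expectation under the untruncated
Gaussian. Markov's inequality gives $E_0\chi^2\ge1/3$, so
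\begin{equation}\label{eq:prior}
 E\|\nabla\log\pi(W)\|_F^2
 \le 3E_0\|2\nabla\chi-m\chi W\|_F^2\le3(8+2m^3)\le30m^3 .
\end{equation}
Independently, give $\theta$ i.i.d.\ coordinates with density
$b^{-1}\cos^2(\pi\theta_i/2b)$ on $[-b,b]$, where $b=1/(5\sqrt m)$. The
negative Hessian $U(\theta)$ of this log prior is positive semidefinite,
and $E\tr U=m\pi^2/b^2\le250m^2$.

From now on expectations include the prior. It suffices to bound
$s=E[Q_T]/m^3$ from below. Let $\cF_t$ be generated by the learner's
random seed and the first $t$ observations, so that $X_t$ is
$\cF_{t-1}$-measurable. Let $p_t$ be the posterior density of $(W,\theta)$
given $\cF_t$. It is Lipschitz and compactly supported, and so is
$\nabla_\theta p_t$. The integrations by parts below therefore have no
boundary terms.

\emph{Information about $W$.}
Define the $m\times m$ matrices
\[
 S_t=\nabla_W\log p_t
    =\nabla\log\pi(W)-2\alpha\sum_{\tau\le t}\xi_\tau r_\tau x_\tau^\top,
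 \qquad
 J_t=\frac{16}{m^2}E[S_t^\top S_t\mid\cF_t].
\]
For $\cF_t$-measurable vectors $x,y,v$, integration by parts in $W$ gives
$E[(y-Wx)^\top S_tv\mid\cF_t]=m\,x\cdot v$. By Cauchy--Schwarz,
\[
 16(x\cdot v)^2\le E[|y-Wx|^2\mid\cF_t]\;v^\top J_tv .
\]
Taking $y=0$ and $x=v$ shows that $J_t\succeq I$. Taking $v=J_t^{-1}x$
shows that
\begin{equation}\label{eq:cr}
 16\,x^\top J_t^{-1}x\le E[|y-Wx|^2\mid\cF_t].
\end{equation}
Put $\rho_t=E[|r_t|^2\mid\cF_{t-1}]$. Since $\xi_t$ is independent of
$(W,\theta,\cF_{t-1})$,
\[
 E[J_t\mid\cF_{t-1}]=J_{t-1}+\frac{64\alpha^2\rho_t}{m^2}\,x_tx_t^\top .
\]
Concavity of $\log\det$, followed by \eqref{eq:cr} at time $t-1$ and then
\eqref{eq:gap}, gives
\[
 E[\log\det J_t\mid\cF_{t-1}]-\log\det J_{t-1}
 \le\frac{64\alpha^2\rho_t}{m^2}\,x_t^\top J_{t-1}^{-1}x_t
 \le\frac{4(\alpha\rho_t)^2}{m^2}
 \le\frac{4E[\Delta_t^2\mid\cF_{t-1}]}{m^2}.
\]
By \eqref{eq:prior}, $\tr J_0\le480m$. Hence
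$E\log\det J_T\le m(\log480+4s)$. Put $R=J_T^{-1/2}\preceq I$. The
arithmetic--geometric mean inequality and Jensen's inequality give
\begin{equation}\label{eq:trR}
 (E\tr R)^2\ge m^2\exp\bigl(-m^{-1}E\log\det J_T\bigr)
 \ge\frac{m^2e^{-4s}}{480}.
\end{equation}

\emph{Information about $\theta$.}
Let $V=\sum_{t\le T}x_tx_t^\top$. Every query is $\cF_T$-measurable, so we
may apply \eqref{eq:cr} at time $T$ to each of them:
\begin{equation}\label{eq:lev}
 4\gamma^2E\tr(R^2V)\le\frac{\gamma^2}{4}\sum_{t\le T}E|r_t|^2
 \le\frac{\gamma^2}{4\alpha}\sqrt{T\,E[Q_T]}=\frac{m^2\sqrt s}{4}.
\end{equation}
Let $\sigma=\nabla_\theta\log p_T$. As $f$ is affine in $\theta$, we have
$-\nabla_\theta\sigma=U+4\gamma^2V$. Conditionally on $\cF_T$, both $R$
and $x_t$ are constants. Integration by parts in $\theta$ therefore gives
\[
 E[(x_t-\theta)^\top R\sigma]=E\tr R,\qquad
 E|R\sigma|^2=E\tr\bigl(R^2(U+4\gamma^2V)\bigr)\le m^2(250+\sqrt s),
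\]
where the inequality uses \eqref{eq:lev} and $R\preceq I$. By
Cauchy--Schwarz and \eqref{eq:trR}, for every $t\le T$,
\[
 E|x_t-\theta|^2\ge\frac{e^{-4s}}{480(250+\sqrt s)} .
\]
Now \eqref{eq:gap} gives $E\Delta_t^2\ge\gamma^2(E|x_t-\theta|^2)^2$. Sum
this over $t$ and use $T\gamma^2=\sqrt{m\beta^2T}/100$ to obtain
\[
 \sqrt{\beta^2T/m^5}\le Cs(250+\sqrt s)^2e^{8s}\le Ce^{9s}.
\]
Taking logarithms completes the proof. \done

\textbf{Note:} The hidden relation $y\approx Wx$, the matrix $J_t$ and its
submartingale property come from \citet{rh}, who use a different loss and
bound the trace of this matrix. The new step is to control its
log-determinant by the squared gaps, in the manner of the potential
argument of \citet{laiwei}. Treating each query as an estimate of the
optimum, and bounding the leverage of the queries by their loss, is an
argument of \citet{pearlmutter}. We use it with the van Trees form of the
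Cram\'er--Rao inequality \citep{gill}.

\begin{corollary}[Bound on the Number of Errors]\label{cor:pac}
In the setting of Theorem~\ref{thm:lower}, let $\beta\le cd^{-5}$. Suppose
that for every $1$-Lipschitz convex quadratic $f:\B\to[0,1]$, with
probability at least $1-\beta^2$, a learner has
$N(\epsilon)\le A/\epsilon^2$ for all $\epsilon\in[\beta^2,\beta]$. Then
$A\ge cd^3$.
\end{corollary}

\textbf{Proof:} Take $T=\lceil\beta^{-4}\rceil$ and the $f$ of
Theorem~\ref{thm:lower}. Then $E[Q_T]\ge(m^3/18)\log(1/\beta)$. On the
stated event,
\[
 Q_T\le T\beta^4+\int_{\beta^2}^{\beta}2\epsilon N(\epsilon)\,d\epsilon
 \le2+2A\log(1/\beta).
\]
The complement contributes at most $\beta^2\cdot T\beta^2\le2$ to
$E[Q_T]$. Compare the two bounds. \done

\begin{corollary}[Bound on Mean-Square Convergence]\label{cor:ms}
In the same setting, for every learner and integer $n\ge Cd^{10}$, there
are a round $t\in(n,n^2]$ and a convex quadratic $f:\B\to[0,1]$ with
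$E[\Delta_t^2]\ge cd^3/t$.
\end{corollary}

\textbf{Proof:} With $\beta=n^{-1/2}$ and $T=n^2$,
Theorem~\ref{thm:lower} gives $E[Q_T]\ge(m^3/36)\log n$. The first $n$
rounds contribute at most $1$, and $\sum_{n<t\le n^2}1/t\le\log n$. \done

\textbf{Note:} These bounds hold at arbitrarily fine accuracies and
arbitrarily late times. The factor $d^3$ therefore belongs to the leading
term, and cannot be moved into an additive start-up cost.

\begin{theorem}[Near-Optimal Algorithm]\label{thm:upper}
For every $K$ and $\delta\in(0,1]$ there is a learner such that, for every
$f$, with probability at least $1-\delta$, for all $\epsilon\in(0,1]$,
\begin{equation}
 \epsilon^2N(\epsilon)\ \le\
 \sum_{t=1}^\infty\Delta_t^2\,\mathbf 1\{\Delta_t>\epsilon\}
 \ \le\ Cd^3\log^{17}\frac{2d}{\epsilon\delta}.
\end{equation}
\end{theorem}

The proof uses four lemmas. The first concerns a version of the radial
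transformation of \citet{renegar} and \citet{grimmer}. Let
$g:\R^d\to[0,\infty]$ be convex, lower semicontinuous and finite near $0$,
with $g(0)\le1$. Define
\[
 g^\sharp(z)=\inf\{s>0:\ g(z/s)+1/s\le2\}.
\]
For a fixed $z$, a \emph{$\kappa$-test} at $u>0$ is a procedure that
answers ``low'' or ``high''. It may answer ``low'' only if
$g(uz)+u\le2$, and ``high'' only if $g(uz)+u\ge2-\kappa$.

\begin{lemma}[Radial Transform]\label{lem:radial}\mbox{}
\begin{itemize}
\item[(a)] $g^\sharp$ is finite, convex and at least $1/2$. For $s>0$, we
have $g^\sharp(z)\le s$ if and only if $g(z/s)\le2-1/s$.
\item[(b)] $g^\sharp$ is Lipschitz with constant
$\sqrt{2\pi}\,Eg^\sharp(Z)$.
\item[(c)] If $g(y)<\infty$, then
$g^\sharp(y/2)\le\bigl(1-\frac12(g(0)-g(y))\bigr)g^\sharp(0)$.
\item[(d)] If $g\le3/2$ on $G^{-1}\B$, then $g^\sharp(z)\le2+G|z|$ and
$g^\sharp$ is $G$-Lipschitz.
\item[(e)] Let $\zeta\in(0,1]$ and $\kappa=\zeta/4$. Given
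$u_+\ge(1-\kappa)/g^\sharp(z)$, bisection finds a number in
$[g^\sharp(z),(1+\zeta)g^\sharp(z)]$ using at most
$\log_2(11u_+g^\sharp(z)/\zeta)$ $\kappa$-tests, all in $(0,u_+)$.
\end{itemize}
\end{lemma}

\textbf{Proof:} The set $\{(y,u)\in\R^{d+1}:g(y)+u\le2\}$ is closed and
convex, with the origin in its interior. Its gauge $\cG$ is thus finite
and sublinear, and $g^\sharp(z)=\cG(z,1)$. Together with $g\ge0$, this
gives (a).

Since $\cG(0,-1)=0$, we have $g^\sharp(sz)\le sg^\sharp(z)$ for $s\ge1$.
Let $p$ be any subgradient of $g^\sharp$ at any point. Letting
$s\to\infty$ gives $g^\sharp(z)\ge(p\cdot z)_+$ for all $z$. Hence
$Eg^\sharp(Z)\ge|p|/\sqrt{2\pi}$, which is (b).

For (c), write $(y/2,1)=\frac12(y,2-g(y))+\frac12g(y)(0,1)$. Then
$g^\sharp(y/2)\le\frac12+\frac12g(y)g^\sharp(0)$, and
$g^\sharp(0)=1/(2-g(0))$.

For (d), apply (a) with $s=2+G|z|$. A convex function with this growth has
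no subgradient longer than $G$.

For (e), put $u^*=1/g^\sharp(z)$. By (a), ``low'' implies $u\le u^*$. The
convex function $g(uz)+u$ is at most $1$ at $0$ and at most $2$ at $u^*$,
so ``high'' implies $u\ge(1-\kappa)u^*$. Start with $u_-=0$. Test the
midpoint of $[u_-,u_+]$, and move $u_-$ there on ``low'' or $u_+$ there on
``high''. Stop when $u_-\ge(1-\kappa)u_+$ and return $1/u_-$. At that
point $(1-\kappa)^2u^*\le u_-\le u^*$, and $(1-\kappa)^{-2}\le1+\zeta$.
The search has stopped once the interval has length at most
$\kappa(1-\kappa)u^*$, which gives the count. \done

The second lemma is a variant of the quadratic surrogate bounds of
\citet{lg}, which build on the kernel of \citet{ble}.

\begin{lemma}[Quadratic Minorant]\label{lem:minor}
Let $\phi:\R^d\to\R$ be convex and $6$-Lipschitz, and put $p=E[\phi(Z)Z]$
and $H=E[\phi(Z)(ZZ^\top-I)]$. If $L\ge1$, $0<\eta\le1/2$ and
$\eta|v|\le1/(2L)$, then
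\[
 p\cdot v+\frac\eta4\,v^\top Hv
 \le\phi(v)-E\phi(Z)+\tr H+C\eta d+\eta^{-1}e^{-L^2/2}.
\]
\end{lemma}

\textbf{Proof:} The function $S(y)=E\phi(Z+y)$ has gradient $p$ and
Hessian $H$ at $0$. Write $v=|v|e$ with $|e|=1$, and put $k(s)=S(se)$.
This is the convolution of the standard normal density $\varphi$ with a
convex $6$-Lipschitz function on $\R$. So
$k''(s)=\int\varphi(y-s)\,\nu(dy)$ for a non-negative measure $\nu$ of
mass at most $12$. If $|y|\le L$ and $0\le s\le1/(2L)$, then
$\varphi(y-s)\ge e^{-5/8}\varphi(y)\ge\varphi(y)/2$. For such $s$ it
follows that $k''(s)\ge k''(0)/2-3e^{-L^2/2}$. Integrating twice,
\begin{equation}\label{eq:below}
 S(\eta v)-S(0)\ge\eta\,p\cdot v+\frac{\eta^2}{4}v^\top Hv-e^{-L^2/2}.
\end{equation}
Next let $q(r)=E\phi(rZ)$. Differentiating the Gaussian density gives
$q'(1)=\tr H$ and
\[
 q''(r)=r^{-2}E\bigl[\phi(rZ)\bigl((|Z|^2-d)^2-3|Z|^2+d\bigr)\bigr].
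\]
The polynomial here has mean zero and $L^2$ norm at most $Cd$, and
$\var\phi(rZ)\le36r^2$. Thus $q''\le Cd$ on $[1,2]$. By convexity and
Taylor's theorem,
\[
 S(\eta v)\le\eta\phi(v)+(1-\eta)\,q\Bigl(\frac1{1-\eta}\Bigr)
 \le\eta\phi(v)+(1-\eta)S(0)+\eta\tr H+C\eta^2d .
\]
Combine this with \eqref{eq:below} and divide by $\eta$. \done

The third lemma is the optimisation step. A \emph{priced oracle} for a
positive function $F$ takes $z\in\R^d$ and $\zeta\in(0,1]$, charges
$\zeta^{-2}$, and returns a number in $[F(z),(1+\zeta)F(z)]$. The answer
may be random and biased, but each call uses fresh randomness. The update
below is a bandit Newton step as in \citet{lg}, using the derivatives of
the Gaussian smoothing as in \citet{bakhtiari}. The random truncation that
reduces the bias is that of \citet{rhee}; see \citet{asi} for its use in
optimisation.

\begin{lemma}[Optimisation with a Priced Oracle]\label{lem:newton}
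Let $F:\R^d\to(0,\infty)$ be convex and $G$-Lipschitz, with $G\ge1$. Put
$L=C_0\log(2dG)$, where $C_0$ is a sufficiently large absolute constant.
There is a randomised procedure that pays at most $d^3L^{13}$ to a priced
oracle, and either fails or returns a point $\mu$ with $F(\mu)\le3/4$. If
$F(z^*)\le3/5$ for some $z^*\in\B$, it fails with probability at most
$1/2$.
\end{lemma}

\textbf{Proof:} In this proof $C$ and $c$ do not depend on $C_0$. Set
\[
 \eta=\frac1{dL^4},\qquad j_*=\lceil\log_2(1/\eta)\rceil\le L-1,\qquad
 n=\lceil d^3L^{10}\rceil .
\]
Start from $\mu=0$ and $P=I$, and repeat the following step.
\begin{enumerate}
\item Call the oracle at $\mu$ with $\zeta=1/9$, obtaining $b$. If
$b\le3/4$, return $\mu$.
\item Let $g(y)=F(\mu+P^{-1/2}y)/b$ and $\psi=g^\sharp$. Write $\psi_j(z)$
for the output of Lemma~\ref{lem:radial}(e) with $\zeta=2^{-j}$ and
$u_+=2$. To make a $\kappa$-test, call the oracle with accuracy $\kappa/2$
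and answer ``low'' exactly when the resulting estimate of $g(uz)+u$ is at
most $2$.
\item Let $\omega$ be the average of $\psi_0$ at $\lceil L\rceil$
independent standard Gaussian points. Put $\phi=\psi/\omega$.
\item Draw $Z$, and independently $M\in\{0,\dots,j_*\}$ with
$\Pr(M\ge j)=4^{-j}$ for $j\le j_*$. Put
\[
 Y=\frac1\omega\Bigl(\psi_0(Z)+\sum_{j=1}^M4^j
   \bigl(\psi_j(Z)-\psi_{j-1}(Z)\bigr)\Bigr),\qquad
 A=\frac{\eta^2}{4}\,Y(ZZ^\top-I).
\]
If $\|A\|>1/2$, reset $Y$ and $A$ to zero.
\item Put $P'=P^{1/2}(I+A)P^{1/2}$ and
$\mu'=\mu-\eta YP^{-1/2}(I+A)^{-1}Z$. Replace $\mu$ by the projection of
$\mu'$ onto $\B$ in the norm defined by $P'$. Replace $P$ by $P'+\eta^2I$.
\end{enumerate}
The procedure fails after $n$ steps, or just before a call that would
exceed the budget. Any point returned has $F(\mu)\le b\le3/4$. We analyse
the procedure without the budget, and account for the budget at the end.

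\emph{Price.} We have $\psi(z)=\tilde\psi(P^{-1/2}z)$, where
$\tilde\psi=(F(\mu+\cdot)/b)^\sharp$. As $b>3/4$,
Lemma~\ref{lem:radial}(d) applies to $\tilde\psi$ with constant $3G$.
Since $P\succeq\eta^2I$, it follows that $\psi(z)\le2+3G|z|/\eta$. So
$\psi_j(z)$ costs at most $C4^j(L+\log(1+|z|))$, and the expected price of
a step is at most $CL^2$.

\emph{The estimate.} Call $\omega$ \emph{good} if it lies between
$\frac12E\psi(Z)$ and $3E\psi(Z)$. By Lemma~\ref{lem:radial}(b) and
Gaussian concentration, this fails with probability at most
$2e^{-L/(16\pi)}$ in each step. Condition on the history up to and
including a good $\omega$. Then $\phi$ is $6$-Lipschitz,
$E\phi(Z)\in[1/3,2]$, and hence $E\phi(Z)^4\le C$.

Before the reset, the sum defining $Y$ telescopes in expectation, so
$E[Y\mid Z]\in[\phi(Z),(1+\eta)\phi(Z)]$. Also $|Y|\le2^{M+2}\phi(Z)$.
Since $E4^M\le j_*+1$, this gives, before or after the reset,
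\begin{equation}\label{eq:second}
 E[Y^2\mid Z]\le16L\phi(Z)^2,\qquad E[Y^2|Z|^2]\le CLd,\qquad
 E\|A\|_F^2\le C\eta^4Ld^2 .
\end{equation}
It also gives $\|A\|\le2\eta\phi(Z)(1+|Z|^2)$. A reset therefore requires
$\phi(Z)>L$ or $|Z|>L\sqrt d$, which has probability at most $2e^{-cL^2}$.
By \eqref{eq:second} and Cauchy--Schwarz, the reset changes $E[Y\mid Z]$
by at most $\eta$ in $L^2$ norm. After the reset, $E[Y\mid Z]-\phi(Z)$
thus has $L^2$ norm at most $C\eta$. Put $\hat p=E[YZ]$ and
$\hat H=E[Y(ZZ^\top-I)]$. With $p$ and $H$ as in Lemma~\ref{lem:minor},
Bessel's inequality gives
\begin{equation}\label{eq:bias}
 |\hat p-p|\le C\eta,\qquad\|\hat H-H\|_F\le C\eta .
\end{equation}

\emph{The potential.} Define
\[
 y=P^{1/2}(z^*-\mu),\qquad
 \Gamma=\tr(e^{-L}P)-\log\det(e^{-L}P),\qquad
 \Phi=\frac12|y|^2+\frac8\eta\,\Gamma .
\]
Since $x-\log x\ge x/2$, we have $\Gamma\ge\frac12e^{-L}\tr P\ge0$.
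Initially $\Phi\le9d^2L^5$. Suppose that $\Phi\le90d^2L^5$ at the current
step. Then
\begin{equation}\label{eq:inside}
 \eta|y|\le14L^{-3/2}\le1/L,\qquad\tr P\le23dLe^L .
\end{equation}
We show that $\Phi$ decreases in expectation, marking updated values with
a plus.

The projection does not increase the $P'$-distance to $z^*$, and adding
$\eta^2I$ then increases $\frac12|y|^2$ by at most $2\eta^2$. Expanding
the square and using $\|A\|\le1/2$,
\[
 \tfrac12|y^+|^2-\tfrac12|y|^2
 \le\eta YZ\cdot y+\tfrac12y^\top Ay+\eta^2Y^2|Z|^2+2\eta^2 .
\]
Put $v=y/2$. By \eqref{eq:second}, \eqref{eq:bias} and \eqref{eq:inside},
the right side has expectation at most
$2\eta(p\cdot v+\frac\eta4v^\top Hv)+C\eta/L$. Now $g(0)\ge9/10$ and
$g(y)=F(z^*)/b\le4/5$. Lemma~\ref{lem:radial}(c) and Jensen's inequality
give $\phi(v)\le\frac{19}{20}\phi(0)\le\frac{19}{20}E\phi(Z)$, so
$\phi(v)-E\phi(Z)\le-1/60$. Lemma~\ref{lem:minor} applies by
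\eqref{eq:inside}, and yields
\begin{equation}\label{eq:drift1}
 E\bigl[\tfrac12|y^+|^2\bigr]-\tfrac12|y|^2
 \le-\frac\eta{30}+2\eta\tr H+\frac{C\eta}{L}.
\end{equation}

For the other term, $\log\det(I+A)\ge\tr A-\|A\|_F^2$ and
\eqref{eq:second} give
\[
 \frac8\eta E[\Gamma^+-\Gamma]
 \le-2\eta\tr\hat H+2\eta e^{-L}\tr(P\hat H)+C\eta^3Ld^2+8\eta de^{-L}.
\]
Recall that $\tilde\psi$ is $3G$-Lipschitz, and note that $\omega\ge1/2$.
Gaussian integration by parts gives
\[
 \tr(PH)=\omega^{-1}E\bigl[\nabla\tilde\psi(P^{-1/2}Z)\cdot P^{1/2}Z\bigr]
 \le6G\sqrt{\tr P}.
\]
By \eqref{eq:bias} and \eqref{eq:inside}, it follows that
$e^{-L}\tr(P\hat H)\le CG\sqrt{dL}\,e^{-L/2}+C\eta dL\le C/L$. Also
$\tr\hat H\ge\tr H-C\eta\sqrt d$. Hence
\begin{equation}\label{eq:drift2}
 \frac8\eta E[\Gamma^+-\Gamma]\le-2\eta\tr H+\frac{C\eta}{L}.
\end{equation}
Adding \eqref{eq:drift1} and \eqref{eq:drift2} gives
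$E\Phi^+\le\Phi-\eta/40$ when $C_0$ is large.

\emph{Stopping.} Number the steps from $0$, and let $\Phi_i$ be the
potential at the start of step $i$. Let $\tau$ be the first step at which
the procedure returns, or $\omega$ is not good, or $\Phi_i>90d^2L^5$. Put
$\tau=n$ if there is no such step before $n$. Then
$\Phi_{i\wedge\tau}+\frac\eta{40}(i\wedge\tau)$ is a non-negative
supermartingale. Markov's inequality gives
$\Pr(\Phi_\tau>90d^2L^5)\le1/10$ and $\Pr(\tau=n)\le360/L$. Some $\omega$
is not good with probability at most $2ne^{-L/(16\pi)}\le1/10$. The
expected total price is at most $CnL^2$, so the budget is exceeded with
probability at most $C/L$. These four probabilities sum to less than
$1/2$. \done

It remains to build a priced oracle from noisy queries. By John's theorem,
we may choose affine coordinates in which
$\frac1{2d}\B\subset K\subset\frac12\B$. Suppose that we hold a width
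$w\in(0,1]$, a level $\ell$ and a point $a$ with
\begin{equation}\label{eq:inv}
 \ell\le f^*\le f(a)\le\ell+w,\qquad a\in(1-w/12)K .
\end{equation}
Define $g(y)=(f(a+y)-\ell)/w$ for $a+y\in K$, and $g(y)=\infty$ otherwise.
Put $F=g^\sharp$ and $G=48d/w^2$. Since $a+\frac w{24d}\B\subset K$ and
$0\le f\le1$, convexity gives $g\le3/2$ on $G^{-1}\B$. So $F$ is
$G$-Lipschitz by Lemma~\ref{lem:radial}(d).

Call the noise \emph{$\Lambda$-regular} over a stretch of rounds if, for
every $n$, each $n$ consecutive noise terms in the stretch have an average
of magnitude at most $\sqrt{\Lambda/n}$.

\begin{lemma}[Cost of the Oracle]\label{lem:oracle}
Assume \eqref{eq:inv}. Let $\Lambda\ge\log G$, $\zeta\in[e^{-\Lambda},1]$
and $z\in\R^d$. There is a procedure that always ends within
$C\Lambda^2/(\zeta w)^2$ queries and has the following properties whenever
the noise is $\Lambda$-regular. Its output is in $[F(z),(1+\zeta)F(z)]$,
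its squared gaps sum to at most $C\Lambda^2/\zeta^2$, and each of its gaps
is at most $6\sqrt{\Lambda w}$.
\end{lemma}

\textbf{Proof:} Put $\kappa=\zeta/4$ and $r_n=\sqrt{\Lambda/n}$. The
procedure first advances slowly along the ray, watching for a rise with a
change-detection rule of the kind studied by \citet{lorden}. It then
bisects.

\emph{Advance.} Let $\bar u$ be the largest $u\le2$ with $a+uz\in K$, so
that $\bar u\ge1/F(z)$. Put $u_i=(1-(1-w^2)^i)\bar u$ and $x_i=a+u_iz$,
with $x_0=a$. Query $x_1,x_2,\dots$ once each. Stop at the first $i$ such
that, for some $n\le i$, the last $n$ observations have average greater
than $\ell+2w+r_n$. Stop in any case at
$i_*=\lceil w^{-2}\log(1/\kappa)\rceil$.

Let $i$ be the final index, and put $u_+=u_i$. If the rule fired, then
$g(u_jz)>2$ for some $j\le i$, so $u_+>1/F(z)$. Otherwise
$u_+\ge(1-\kappa)\bar u$. In both cases $u_+\ge(1-\kappa)/F(z)$.

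Put $e_j=f(x_j)-\ell-2w$. The gap at $x_j$ is at most $e_j+2w$. Since
$e_0<0$, convexity makes $e_j$ non-decreasing once it is positive. For
$1\le j<i$, the rule did not fire on the window $j,\dots,i-1$. Hence
\begin{equation}\label{eq:creep}
 e_j\le2r_{i-j}\qquad(0\le j<i).
\end{equation}
The squared gaps of the advance therefore sum to at most
$1+8\Lambda(1+\log i_*)+8w^2i_*\le C\Lambda^2$.

Moreover $x_j=(1-w^2)x_{j-1}+w^2(a+\bar uz)$, so $e_j\le e_{j-1}+w^2$. Go
back $\lceil1/w\rceil$ steps from $i$ and use \eqref{eq:creep}, or use
$e_0<0$ if there are fewer steps than that. This gives
$e_i\le2\sqrt{\Lambda w}+2w$. By convexity, every point of the segment
$[a,x_i]$ has gap at most $6\sqrt{\Lambda w}$. All queries of both stages
lie on this segment.

\emph{Bisection.} Apply Lemma~\ref{lem:radial}(e). Since $u_+\le2$ and
$u_+|z|\le1$, we have $u_+F(z)\le4+G$. At most
$\log_2(11(4+G)/\zeta)\le C\Lambda$ tests are therefore needed. Under
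irregular noise the search may not have ended by then, in which case we cut
it off and return $1$.

To test $u$, put $h=\ell+(2-u)w$ and query $a+uz$ repeatedly. Let
$\bar f_n$ be the average of the first $n$ observations. Answer ``low'' if
$\bar f_n+r_n\le h$. Otherwise answer ``high'' if
$\bar f_n-r_n\ge h-\kappa w$, and continue if neither holds. Under regular
noise this is a $\kappa$-test.

If the test continues after $n$ queries, then $2r_n>\kappa w$. So it
always ends within $1+4\Lambda/(\kappa w)^2$ queries. Under regular noise,
continuing also implies $f(a+uz)<h+2r_n$, so the gap is at most
$2w+2r_n\le5r_n/\kappa$. The squared gaps of one test thus sum to at most
$1+25\Lambda/\kappa^2$. Summing over the tests completes the proof. \done

\textbf{Proof of Theorem~\ref{thm:upper}:}
The learner works in phases $k=0,1,\dots$, with $w=(3/4)^k$. It starts
from $\ell=0$ and $a=0$, which satisfy \eqref{eq:inv}. In each phase put
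$\Lambda=C_1\log(2d/(w\delta))$, where the absolute constant $C_1$ is
large compared with $C_0$. In particular $L\le\Lambda$. Run the procedure
of Lemma~\ref{lem:newton} on $F$ up to $\lceil\Lambda\rceil$ times,
answering its calls by Lemma~\ref{lem:oracle}. The budget ensures that
every call has $\zeta\ge e^{-\Lambda}$. End the phase as follows.
\begin{itemize}
\item If a run returns $\mu$, replace $a$ by $(1-w/12)(a+4\mu/3)$.
\item If every run fails, replace $\ell$ by $\ell+w/4$.
\end{itemize}

Condition on the history at the start of a phase, and suppose that
\eqref{eq:inv} holds. The total price is at most $2d^3\Lambda^{14}$, so
the phase lasts at most $T_k=\lceil Cd^3\Lambda^{16}/w^2\rceil$ rounds.
The noise in the next $T_k$ rounds is $\Lambda$-regular except with
probability $2T_k^2e^{-\Lambda/2}$. When it is regular,
Lemma~\ref{lem:oracle} gives
\begin{equation}\label{eq:phase}
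 \sum_{t\text{ in phase }k}\Delta_t^2\le Cd^3\Lambda^{16},\qquad
 \max_{t\text{ in phase }k}\Delta_t\le6\sqrt{\Lambda w}.
\end{equation}

We check that \eqref{eq:inv} passes to the next phase, whose width is
$3w/4$. If $\mu$ is returned under regular noise, then $F(\mu)\le3/4$, so
$g(4\mu/3)\le2/3$ by Lemma~\ref{lem:radial}(a). The new point then lies in
$(1-w/12)K$ and has value at most $\ell+2w/3+w/12=\ell+3w/4$, as required.

Raising $\ell$ preserves \eqref{eq:inv} unless $f^*<\ell+w/4$. In that
case let $x^*$ minimise $f$. The point $z^*=\frac35(x^*-a)$ lies in $\B$,
and $F(z^*)\le3/5$ by Lemma~\ref{lem:radial}(a). For the analysis, correct
the oracle by replacing any invalid answer with $F(z)$. The corrected
oracle is a priced oracle, so with it all runs fail with probability at
most $2^{-\Lambda}$. Under regular noise the actual and corrected
executions coincide.

Thus \eqref{eq:phase} holds and \eqref{eq:inv} is preserved, except with
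probability $2T_k^2e^{-\Lambda/2}+2^{-\Lambda}\le\delta w/4$. These
probabilities sum to at most $\delta$ over all phases.

On the remaining event, fix any $\epsilon$ and put
$\Lambda_*=\log(2d/(\epsilon\delta))$. By \eqref{eq:phase}, a gap above
$\epsilon$ can occur only in a phase with
\[
 \epsilon^2<36\Lambda w\le C\sqrt w\,\log(2d/\delta).
\]
Every such phase has $k\le C\Lambda_*$ and $\Lambda\le C\Lambda_*$.
Summing \eqref{eq:phase} over these phases gives $Cd^3\Lambda_*^{17}$.
\done

\begin{corollary}[Mean-Square Convergence]\label{cor:msupper}
For every $K$ there is a learner with
$E[\Delta_t^2]\le Cd^3\log^{17}(2dt)/t$ for every $f$ and every $t\ge1$.
\end{corollary}

\textbf{Proof:} Take $\delta=1/n$ and $\epsilon=n^{-1/2}$ in
Theorem~\ref{thm:upper}. A run of $n$ rounds then has
$E[Q_n]\le q_n=Cd^3\log^{17}(2dn)$. Divide time into epochs of length
$2n$, for $n=1,2,4,\dots$. In each epoch make a fresh run of $n$ rounds,
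after an independent delay drawn uniformly from $\{1,\dots,n\}$. In the
other rounds, repeat a uniformly chosen query from the previous epoch's
run, or any point of $K$ in the first epoch.

A given round $t$ coincides with any one step of the fresh run with
probability at most $1/n$. So the run contributes at most $q_n/n$ to
$E[\Delta_t^2]$, and the repeated queries contribute at most $2q_n/n$.
Finally, $n\le t<4n$. \done

\textbf{Note:} Theorem~\ref{thm:upper} matches Corollary~\ref{cor:pac},
and Corollary~\ref{cor:msupper} matches Corollary~\ref{cor:ms}, up to
logarithms. The learner needs no horizon, Lipschitz constant or curvature
bound.

\section{Discussion}

For convex bandits, the uniform-PAC complexity is
$\widetilde\Theta(d^3/\epsilon^2)$, the squared regret at long horizons is
$\widetilde\Theta(d^3)$, and the root-mean-square gap converges at the
rate $\widetilde\Theta(d^{3/2}/\sqrt t)$. Under each criterion quadratics
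are already as hard as arbitrary convex functions. They are harder by a
factor of $d$ than linear functions, whose uniform-PAC complexity is
$\widetilde O(d^2/\epsilon^2)$ \citep{he}.

By Cauchy--Schwarz, Theorem~\ref{thm:upper} recovers the regret
$\widetilde O(d^{3/2}\sqrt T)$ of \citet{fokkema} on every convex body.
Theorem~\ref{thm:lower} shows that no argument which passes through the
squared regret in this way can lower the exponent. The same applies to
elimination methods that keep every gap below $B/\sqrt t$, which is the
uniform last-iterate guarantee of \citet{liu}. Such a method has
$N(\epsilon)\le B^2/\epsilon^2$, so it needs $B$ of order $d^{3/2}$, up to
logarithms.

We do not determine the minimax regret itself. For Lipschitz losses on the
ball, \citet{hidden} cite a preprint reporting regret
$\widetilde O(d^{17/12}\sqrt T)$. None of our proofs uses that result. Our
hard instances lie in that class, so together with it
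Corollary~\ref{cor:pac} separates the two criteria: such regret would
correspond to $A=d^{17/6}$, whereas $A$ must be of order $d^3$.

Two gaps remain. The lower bound on $Q_T$ has one logarithm and the upper
bound has seventeen, a number we have not tried to reduce. Also,
Theorem~\ref{thm:lower} is informative only when $T$ exceeds a multiple of
$d^5$, so the squared regret at shorter horizons is not settled here.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2011)]{agarwal}
A.~Agarwal, D.~P. Foster, D.~Hsu, S.~M. Kakade, and A.~Rakhlin.
Stochastic convex optimization with bandit feedback. arXiv:1107.1744, 2011.

\bibitem[arXiv:2612.50388(2027)]{hidden}
On the hidden geometry and minimax regret in stochastic bandit convex
optimization. Preprint, arXiv:2612.50388, 2027.

\bibitem[Asi et~al.(2021)]{asi}
H.~Asi, Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford.
Stochastic bias-reduced gradient methods. In \emph{NeurIPS}, 2021.

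\bibitem[Bakhtiari et~al.(2026)]{bakhtiari}
A.~Bakhtiari, K.~Jamieson, T.~Lattimore, and L.~Ratliff.
Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret.
arXiv:2611.33531, 2026.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Bubeck et~al.(2017)]{ble}
S.~Bubeck, Y.~T. Lee, and R.~Eldan.
Kernel-based methods for bandit convex optimization. In \emph{STOC}, 2017.

\bibitem[Dann et~al.(2017)]{dann}
C.~Dann, T.~Lattimore, and E.~Brunskill.
Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement
learning. In \emph{NeurIPS}, 2017.

\bibitem[Fokkema et~al.(2024)]{fokkema}
H.~Fokkema, D.~van der Hoeven, T.~Lattimore, and J.~J. Mayo.
Online Newton method for bandit convex optimisation. In \emph{COLT}, 2024.
arXiv:2406.06506.

\bibitem[Gill and Levit(1995)]{gill}
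R.~D. Gill and B.~Y. Levit.
Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound.
\emph{Bernoulli}, 1:59--79, 1995.

\bibitem[Grimmer(2018)]{grimmer}
B.~Grimmer. Radial subgradient method.
\emph{SIAM Journal on Optimization}, 28(1), 2018.

\bibitem[He et~al.(2021)]{he}
J.~He, D.~Zhou, and Q.~Gu.
Uniform-PAC bounds for reinforcement learning with linear function
approximation. arXiv:2106.11612, 2021.

\bibitem[Lai and Wei(1982)]{laiwei}
T.~L. Lai and C.~Z. Wei.
Least squares estimates in stochastic regression models with applications
to identification and control of dynamic systems.
\emph{Annals of Statistics}, 10(1):154--166, 1982.

\bibitem[Lattimore and Gy\"orgy(2023)]{lg}
T.~Lattimore and A.~Gy\"orgy.
A second-order method for stochastic bandit convex optimisation.
In \emph{COLT}, 2023.

\bibitem[Liu et~al.(2024)]{liu}
J.~Liu, Y.~Li, R.~Wang, and L.~F. Yang.
Uniform last-iterate guarantee for bandits and reinforcement learning.
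In \emph{NeurIPS}, 2024. arXiv:2402.12711.

\bibitem[Lorden(1971)]{lorden}
G.~Lorden. Procedures for reacting to a change in distribution.
\emph{Annals of Mathematical Statistics}, 42(6):1897--1908, 1971.

\bibitem[Pearlmutter(2005)]{pearlmutter}
B.~A. Pearlmutter. Bounds on query convergence. arXiv:cs/0511088, 2005.

\bibitem[Rajaraman and Han(2026)]{rh}
N.~Rajaraman and Y.~Han.
The price of hidden curvature: Improved lower bounds for bandit convex
optimization. arXiv:2607.18652, 2026.

\bibitem[Renegar(2016)]{renegar}
J.~Renegar. ``Efficient'' subgradient methods for general convex
optimization. \emph{SIAM Journal on Optimization}, 26(4), 2016.

\bibitem[Rhee and Glynn(2015)]{rhee}
C.-H. Rhee and P.~W. Glynn.
Unbiased estimation with square root convergence for SDE models.
\emph{Operations Research}, 63(5):1026--1043, 2015.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}.
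Cambridge University Press, 2018.

\bibitem[Wu et~al.(2023)]{wu}
Y.~Wu, J.~He, and Q.~Gu.
Uniform-PAC guarantees for model-based RL with bounded eluder dimension.
arXiv:2305.08350, 2023.

\end{thebibliography}

\end{document}
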